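\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\yr}{y_{\rm ref}}

\title{The sampling rate of derivative-free control with prescribed performance under time-varying gain uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how slowly a zero-order hold controller may sample if the tracking error of a system of relative degree $r\ge2$, started on the reference, has to stay below a tolerance~$\psi$.
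The unknown drift is bounded by~$F$. The input gain may vary arbitrarily in time within relative distance $\delta<1$ of a known matrix.
In each period the controller receives $q\le r$ exact measurements, which may be output samples or successive output derivatives.
For $\delta\le1-2^{-r}$ the largest feasible period equals, up to absolute constant factors,
\[
 \frac{(\psi/F)^{1/r}}{\bigl(1+\frac r\Lambda\bigr)\bigl(1+\frac{r}{q(1+\Lambda)}\bigr)},
 \qquad \Lambda=\min\{r,\log(1/\delta)\}.
\]
For fixed $\delta\in(0,1)$ the period is therefore of order $r^{-2}(\psi/F)^{1/r}$ without derivatives and of order $r^{-1}(\psi/F)^{1/r}$ with all derivatives.
A linear feedback based on finite differences attains this period, and no deterministic controller, however nonlinear or adaptive, improves its order.
\end{abstract}

\section{Introduction}

Let the output $y$ of an uncertain system of relative degree $r$ track a reference $\yr$ with prescribed accuracy, using sampled measurements and a zero-order hold (ZoH). We study three questions.
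\begin{enumerate}[label=(\roman*)]
\item How must the sampling period depend on the relative degree?
\item How much is lost if output derivatives are not measured?
\item How do the answers depend on what is known about the input gain?
\end{enumerate}

Funnel control achieves prescribed performance with continuous measurements, see the survey~\cite{BIR}.
A ZoH version for arbitrary relative degree, which reads $r-1$ output derivatives, is given in~\cite{Letal}.
Our starting point is the paper~\cite{L} by Lanza, who replaces the derivative by a difference quotient for $r=2$.
That paper expects an extension to higher relative degree at the price of a shrinking sampling period. In its simulations the controllers with and without the derivative behave very similarly.
The conditions on the period in~\cite{L,Letal} are only sufficient, so they leave (i)--(iii) open.

The dependence on the tolerance alone is known from sliding mode control.
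Levant~\cite{Lev07} obtains accuracy $O(\tau^r)$ at period $\tau$ from finite differences, for scalar systems of any relative degree with uncertain gain. For the optimality of this order see~\cite{Lev93}.
Our questions concern the constant in $O(\tau^r)$, which these results do not determine.
Explicit lower bounds for accuracy constants are derived in~\cite{Zapf} for the double integrator with known gain, sampled state and Lipschitz disturbance.
In continuous time, derivatives have been replaced by delays~\cite{IS,PJ} and by input filters~\cite{SB}.

We answer (i)--(iii) by one formula, with constants that depend on none of the parameters as long as $\delta\le1-2^{-r}$.
For a fixed amount of time-varying gain uncertainty, the best worst-case accuracy is
\[
 (r!)^2F\tau^r\quad\text{without derivatives},\qquad r!\,F\tau^r\quad\text{with all derivatives},
\]
up to factors exponential in $r$.
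The decrease of the period anticipated in~\cite{L} is thus unavoidable, and it is quadratic in $r$.
Derivatives are worth a factor of order $r$ in the period. Sampling the output $r$ times per hold interval recovers this factor.
Both effects disappear if the gain is known to relative accuracy $\ee^{-r}$.

The main work is the lower bound.
A change of the gain turns the controller's own input into a disturbance.
We show that the drift can hide this change from the samples. The hiding time is of order $r/q$ periods for moderate inputs and shorter for large ones.
A large input also causes a large error, and the two effects balance.

Several ideas are borrowed.
Amplifying a nearly worst-case signal is the principle behind the necessity of small-gain conditions for linear systems~\cite{DO}.
Our test functions are analogues of the polynomials used in~\cite{BEK} to bound the multiplicity of a zero at~$1$. Placing zeros at the first integers is a device familiar from small-error polynomial approximation, cf.~\cite{KLS}.
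The hiding construction uses de~Boor's dual functionals~\cite{dB}.
The controller combines a deadbeat observer with low-gain pole placement, a standard remedy for delays~\cite{LF}.

Section~\ref{Sec:Problem} states the problem and Section~\ref{Sec:Design} gives the controller.
The main result is in Section~\ref{Sec:Main}, followed by an example and an outlook. The appendix contains the proof.

\medskip\noindent\textbf{Notation.}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\ee$ is Euler's number.
If $v$ vanishes near $-\infty$, then $J^rv$ is its $r$-fold integral from $-\infty$.
Divided differences are written $[t_i,\dots,t_{i+r}]x$.
The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $A\asymp B$ if $cB\le A\le CB$.

\section{Problem statement}\label{Sec:Problem}

\subsection{System class}

Fix $r\ge2$, $m\ge1$, $F>0$, $\delta\in[0,1)$ and an invertible $\Gamma\in\R^{m\times m}$.
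The tracking error $e=y-\yr$ obeys
\begin{equation}\label{eq:sys}
 e^{(r)}(t)=w(t)+G(t)u(t),\qquad \|w(t)\|\le F,\qquad \|G(t)\Gamma^{-1}-I\|\le\delta .
\end{equation}
A pair $(w,G)$ of measurable functions on $[0,\infty)$ with these bounds is called a \emph{scenario}. It is unknown to the controller.

Equation~\eqref{eq:sys} expresses the worst-case information on which~\cite{L,Letal} base their designs for systems
\begin{equation}\label{eq:nl}
 y^{(r)}=f(d,\mathbf y,\eta)+g(d,\mathbf y,\eta)u,\qquad \dot\eta=f_0(\eta,\mathbf y),\qquad \mathbf y=(y,\dots,y^{(r-1)}),
\end{equation}
with continuous $f,g,f_0$, a bounded measurable disturbance $d$, and $\yr\in W^{r,\infty}$.
When we refer to~\eqref{eq:nl}, we assume the following.

\begin{ass}\label{Ass}
On every interval $[0,t]$ on which $\|e^{(j)}\|\le1$ for all $j<r$, the functions $w=f-\yr^{(r)}$ and $G=g$ satisfy the bounds in~\eqref{eq:sys}, and $\eta$ is bounded independently of~$t$.
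\end{ass}

\begin{remark}\label{Rem:gain}
Suppose, as in~\cite{L}, that the internal dynamics are bounded-input bounded-state stable and that $g$ is positive definite.
Compactness then gives $F$ and bounds $\langle\zeta,g\zeta\rangle\ge g_{\min}\|\zeta\|^2$, $\|g\|\le g_{\max}$. Put $\rho=g_{\max}/g_{\min}$.
For scalar or symmetric $g$ one can take
\[
 \Gamma=\tfrac12(g_{\min}+g_{\max})I,\qquad \delta=\frac{\rho-1}{\rho+1}.
\]
For general $g$, expanding $\|(g\Gamma^{-1}-I)\zeta\|^2$ shows that $\Gamma=\rho g_{\max}I$ and $\delta=(1-\rho^{-2})^{1/2}$ work.
\end{remark}

\subsection{Control objective}

Let $\tau>0$ be the hold period and let $1\le q\le r$.
A \emph{measurement pattern} is a nondecreasing sequence of nodes $(t_i)_{i\in\Z}$ with $t_{i+q}=t_i+1$, indexed so that $t_0\le0<t_1$.
If a node $t\ge0$ has multiplicity $n$, then $e,\dots,e^{(n-1)}$ are measured at time $t\tau$.
Three patterns are of particular interest:
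\begin{itemize}
\item $q=1$, $t_i=i$: derivative-free sampling, as in~\cite{L};
\item $q=r$, $t_i=\lceil i/r\rceil$: all derivatives are sampled, as in~\cite{Letal};
\item $t_i=i/q$: derivative-free sampling by a sensor $q$ times faster than the actuator.
\end{itemize}
A \emph{controller} sets $u(t)=u_k$ on $[k\tau,(k+1)\tau)$, where $u_k$ is any function of $k$ and of the measurements up to time $k\tau$.
We impose no regularity and no bound on input or memory.

Let $\vp$ be a positive funnel function with $\sup_t\vp(t)=\lim_{t\to\infty}\vp(t)=1/\psi<\infty$. The objective is
\begin{equation}\label{eq:obj}
 \vp(t)\|e(t)\|<1\qquad\text{for all }t\ge0
\end{equation}
in every scenario, given that the system starts on the reference:
\begin{equation}\label{eq:init}
 e(0)=\dot e(0)=\dots=e^{(r-1)}(0)=0 .
\end{equation}
We write $\tau^*$ for the supremum of the periods at which some controller achieves this.

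\section{Controller design}\label{Sec:Design}

Replacing $e(t)$ by $e(\tau t)/(F\tau^r)$ and $u(t)$ by $\Gamma u(\tau t)/F$ reduces the problem to
\begin{equation}\label{eq:norm}
 \tau=1,\qquad F=1,\qquad \Gamma=I .
\end{equation}
We use these units in this section and in the appendix. Under~\eqref{eq:init}, all signals are extended by zero to negative times.

\subsection{Preliminary calculations}

Let $N_i\ge0$ be the B-spline of degree $r-1$ with knots $t_i,\dots,t_{i+r}$, normalised by $\sum_iN_i=1$.
Its support has length between $1$ and $\lceil r/q\rceil$. We use two classical facts.

\begin{lemma}[{\cite{CS,dB}, see also~\cite[Ch.~4]{Sch}}]\label{Lem:spline}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $M_i:=rN_i/(t_{i+r}-t_i)$ is the probability density of $\sum_{l=0}^r\theta_lt_{i+l}$, where $\theta$ is uniformly distributed on the standard simplex. For $x\in W^{r,\infty}_{\rm loc}$ one has $[t_i,\dots,t_{i+r}]x=\frac1{r!}\int M_ix^{(r)}$.
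\item There are functions $D_i$ supported in $[t_i,t_{i+r}]$ with $\int D_iN_i=1$, $\int D_iN_j=0$ for $j\ne i$, and $\|D_i\|_\infty\le(2r+1)9^{r-1}/(t_{i+r}-t_i)$.
\end{enumerate}
\end{lemma}

Let $\Pi_ix$ be the Hermite interpolation polynomial of degree less than $r$ for $x$ at $t_{i-r+1},\dots,t_i$.
Newton's formula and Lemma~\ref{Lem:spline}(a) give
\begin{equation}\label{eq:newton}
 \Pi_{i+r}x-\Pi_{i+r-1}x=\Bigl(\int N_ix^{(r)}\Bigr)P_i,\qquad
 P_i(t):=\frac1{(r-1)!}\prod_{l=1}^{r-1}(t-t_{i+l}).
\end{equation}

\subsection{Design parameters}

With $\log(1/0)=\infty$, define
\begin{equation}\label{eq:Theta}
 \Lambda:=\min\Bigl\{r,\log\frac1\delta\Bigr\},\qquad H:=\frac rq,\qquad
 \Theta:=\Bigl(1+\frac r\Lambda\Bigr)\Bigl(1+\frac H{1+\Lambda}\Bigr),
\end{equation}
and put
\[
 c_0:=\frac1{216},\qquad \lambda:=\frac{c_0^2}{3\Theta},\qquad \mu:=1-\lambda .
\]
The ZoH discretisation of the scalar system $x^{(r)}=u$ with state $(x,\dots,x^{(r-1)})$ is controllable.
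Let $K\in\R^{1\times r}$ be the state feedback gain which gives it the characteristic polynomial $z(z-\mu)^{r-1}$.

\subsection{Sampled-data zero-order hold feedback}

The controller interpolates the latest $r$ measurements after subtracting the nominal effect of its own input:
\begin{equation}\label{eq:ctrl}
 \hat e_k:=J^ru+\Pi_{kq}(e-J^ru),\qquad
 u_k:=-\sum_{j=0}^{r-1}K_{j+1}\,\hat e_k^{(j)}(k).
\end{equation}
The values $\hat e_k^{(j)}(k)$, $j<r$, depend only on earlier inputs.
Since interpolation reproduces polynomials, only the last $\lceil H\rceil+1$ inputs matter.
Thus~\eqref{eq:ctrl} is a linear recursion with finite memory. In the original units it depends neither on $F$ nor on~$\vp$.

\section{Main result}\label{Sec:Main}

\begin{theorem}\label{Thm}
There are absolute constants $c,C>0$ such that the following holds for system~\eqref{eq:sys}, for all $r\ge2$, $m\ge1$, $1\le q\le r$, $\delta\in[0,1)$, $\tau>0$ and every measurement pattern.
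\begin{enumerate}[label=(\alph*)]
\item Under~\eqref{eq:init}, the controller~\eqref{eq:ctrl} achieves in every scenario
\[
 \|e(t)\|\le F(C\Theta\tau)^r\qquad\text{for all }t\ge0 .
\]
Moreover, $\|\Gamma u(t)\|\le BF$ and $\|e^{(j)}(t)\|\le BF\tau^{r-j}$ for $j<r$, where $B$ depends only on $r,q,\delta$.
\item For every controller and every initial state there is a scenario with
\[
 \limsup_{t\to\infty}\|e(t)\|\ \ge\ F(c\tau)^r\max\Bigl\{(1-\delta)\Theta^r,\ \Bigl(1+\frac r\Lambda\Bigr)^r\Bigr\}.
\]
\end{enumerate}
\end{theorem}

The proof is given in the appendix.
The scenario in (b) is produced by the system
\[
 y^{(r)}=d_1+\operatorname{diag}(1+\delta\sin d_2,1,\dots,1)\Gamma u
\]
with bounded measurable $d_1,d_2$. Hence (b) also applies to the class~\eqref{eq:nl}, and to scalar or symmetric gains with spectrum in $[g_{\min},g_{\max}]$.

Comparing both bounds with $\psi$ gives the sampling period.

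\begin{corollary}\label{Cor:tau}
In the setting of Theorem~\ref{Thm},
\[
 c\ \le\ \tau^*\,\Theta\,(F/\psi)^{1/r}\ \le\ C\min\{(1-\delta)^{-1/r},\,1+r/q\}.
\]
In particular:
\begin{enumerate}[label=(\alph*)]
\item If $\delta\le1-2^{-r}$ or $q\ge r/2$, then $\tau^*\asymp\Theta^{-1}(\psi/F)^{1/r}$.
\item For fixed $\delta\in(0,1)$, the period $\tau^*$ equals $qr^{-2}(\psi/F)^{1/r}$ up to factors depending only on~$\delta$.
\item For scalar or symmetric gains with $2\le g_{\max}/g_{\min}\le2^r$,
\[
 \tau^*\asymp\frac{g_{\min}}{g_{\max}}\cdot\frac q{r^2}\cdot\Bigl(\frac\psi F\Bigr)^{1/r}.
\]
\item If $\delta\le\ee^{-r}$, then $\tau^*\asymp(\psi/F)^{1/r}$ for every $q$.
\end{enumerate}
\end{corollary}

The pattern enters these bounds only through $q$. In the range of (a), a derivative is therefore worth as much as an additional output sample, up to absolute constants.

The extension of~\cite{L} to arbitrary relative degree also follows.

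\begin{corollary}\label{Cor:nl}
Let~\eqref{eq:nl} satisfy Assumption~\ref{Ass} and~\eqref{eq:init}.
With the constants of Theorem~\ref{Thm}(a), suppose that $F(C\Theta\tau)^r<\psi$ and that $BF\tau^{r-j}<1$ for $0\le j<r$.
Then every maximal solution under~\eqref{eq:ctrl} is global and bounded, and satisfies~\eqref{eq:obj}.
\end{corollary}

\begin{proof}
Let $t^*$ be the supremum of the times up to which the solution exists and $\|e^{(j)}\|\le1$ for all $j<r$.
Extend $(w,G)$ beyond $t^*$ by $(0,\Gamma)$. This is a scenario, so $\|e^{(j)}\|\le BF\tau^{r-j}<1$ on $[0,t^*)$.
Since $\eta$ is bounded there too, $t^*$ cannot be finite. Now apply Theorem~\ref{Thm}(a).
\end{proof}

For small $\psi$ the first condition on $\tau$ implies the others.

\section{Example}

For $r=2$ and derivative-free sampling, $K=(\lambda,1+\lambda/2)$. In the original units~\eqref{eq:ctrl} reads
\[
 \Gamma u_k=-\frac{\lambda}{\tau^2}e(k\tau)-\Bigl(1+\frac\lambda2\Bigr)
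 \Bigl(\frac{e(k\tau)-e(k\tau-\tau)}{\tau^2}+\frac{\Gamma u_{k-1}}2\Bigr).
\]
For a scalar gain with any ratio $\rho\ge1$, Corollary~\ref{Cor:tau}(a) gives $\tau^*\asymp\rho^{-1}\sqrt{\psi/F}$.
By comparison, the sufficient condition in~\cite{L} entails $\tau\le\psi/F$ with $F=f_{\max}+\|\ddot y_{\rm ref}\|_\infty$.

The table lists $\Theta$ for two levels of uncertainty. We have not optimised $c_0,c,C$, and our values are far apart, so the table indicates scaling and is not a tuning rule.
\begin{center}
\begin{tabular}{ll|cccc}
 & & $r=2$ & $r=4$ & $r=8$ & $r=16$\\ \hline
$\delta=1/3$ & $q=1$ & 5.5 & 13.5 & 39.9 & 134.2\\
             & $q=r$ & 4.2 & 6.9 & 12.2 & 23.0\\ \hline
$\delta=1/100$ & $q=1$ & 3.3 & 3.6 & 6.6 & 17.2\\
               & $q=r$ & 2.7 & 2.4 & 3.2 & 5.3
\end{tabular}
\end{center}

\section{Conclusion and outlook}

Under fixed time-varying gain uncertainty, derivative-free sample-and-hold control needs a sampling rate of order $r^2(F/\psi)^{1/r}$, and a linear finite difference feedback works at this rate. Measuring all derivatives saves one factor $r$.

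Some cases are not settled.
Our bounds differ when both $(1-\delta)^{-1/r}$ and $r/q$ are large.
For nonsymmetric gains described only by $g_{\min}$ and $g_{\max}$, Remark~\ref{Rem:gain} gives the sharp dependence on $r$ and $q$ but not on $\rho$.
The lower bound uses gains that switch between hold intervals, as~\eqref{eq:nl} permits, and does not cover slowly varying gains.
Measurement noise, randomised controllers and event-triggered sampling are not treated.

\appendix
\section{Proof of Theorem~\ref{Thm}(a)}

Put $v:=e^{(r)}-u=w+(G-I)u$, so that $e-J^ru=J^rv$. Let $L:=\lceil H\rceil+1$. Then $L\le3H$ and $L\le r+1$.

\medskip\noindent\emph{Step 1. The closed loop as a convolution.}
Exactly $q$ B-splines have their last knot in $(k-1,k]$.
Denote them by $N_{k,\nu}=N_{0,\nu}(\cdot-k)$, $\nu=1,\dots,q$, and the corresponding polynomials in~\eqref{eq:newton} by $P_{k,\nu}$.
Their knots lie in $[k-L,k]$. By~\eqref{eq:newton},
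\[
 \hat e_k-\hat e_{k-1}=\sum_\nu a_{k,\nu}P_{k,\nu},\qquad a_{k,\nu}:=\int N_{k,\nu}v .
\]
Let $Z_\nu$ be the output on $[0,\infty)$ of the scalar integrator chain under the sampled state feedback $-K$, with initial values $Z_\nu^{(j)}(0)=P_{0,\nu}^{(j)}(0)$ for $j<r$.
Write $Z_\nu^{(r)}=-A_{k,\nu}$ on $[k,k+1)$. By superposition,
\begin{equation}\label{eq:conv}
 u_k=-\sum_\nu\sum_{l\le k}A_{k-l,\nu}\,a_{l,\nu},\qquad
 \hat e_k(t)=\sum_\nu\sum_{l\le k}Z_\nu(t-l)\,a_{l,\nu}\quad(k\le t<k+1).
\end{equation}

\medskip\noindent\emph{Step 2. The transfer functions.}
Fix $\nu$ and omit it. Let $A(z):=\sum_{k\ge0}A_kz^{-k}$, $R:=c_0\min\{1,\Lambda/L\}$ and $\ve:=\ee^{\Lambda/4}-1$. We claim
\begin{equation}\label{eq:A}
 \max_{|z|=\sqrt\mu}|A(z)-1|\le\ve,\qquad |A_0-1|\le\ve,\qquad \sum_{k\ge1}\mu^{-k}A_k^2\le C\ve^2R .
\end{equation}
By the choice of $K$, $(z-\mu)^{r-1}A(z)$ is a polynomial of degree at most $r-1$.
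The function $Z$ and its derivatives decay exponentially, so the Laplace transform of $Z^{(r)}$ yields
\[
 A(\ee^s)=Q+O(s^r)\quad(s\to0),\qquad Q:=\frac s{1-\ee^{-s}}\sum_{j=0}^{r-1}P^{(r-1-j)}(0)s^j .
\]
Here $P=P_{0,\nu}$ satisfies $P^{(r-1)}=1$ and $|P^{(r-1-j)}(0)|\le L^j/j!$.
Regard $A$ and $Q$ as functions of $\sigma=z-1$, with $s=\log(1+\sigma)$.
For $|\sigma|\le4R$ we have $|s|\le8R\le1$ and $|s/(1-\ee^{-s})-1|\le|s|$. Hence
\[
 |Q-1|\le\ee^{(L+1)|s|}-1\le\ve_0:=\ee^{16c_0\Lambda}-1 .
\]
The inequalities $\Theta\ge r/\Lambda$ and $\Theta\ge rH/(\Lambda(1+\Lambda))$ give $r\lambda/R\le c_0(1+\Lambda)$. In particular, $\lambda\le R$.
Put $W:=(1+\lambda/\sigma)^{r-1}$ and $X:=\ee^{c_0(1+\Lambda)}$. Then
\[
 |W|\le X\ \text{ if }|\sigma|\ge R,\qquad |W|^{-1}\le X\ \text{ if }|\sigma|\ge2R\text{ or }|z|=\sqrt\mu .
\]
The last case uses $|z-\mu|=\sqrt\mu\,|z-1|$ on that circle.

Split the Laurent series of $Y:=(Q-1)W$ at $\sigma=0$ into the part $Y_+$ with positive powers and the rest $Y_-$.
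The function $(A-1)W$ is a polynomial in $1/\sigma$ which differs from $Y$ by $O(\sigma)$. Therefore $(A-1)W=Y_-$.
Cauchy's estimates on $|\sigma|=R$ and $|\sigma|=4R$ show
\[
 |Y_-|\le2X\ve_0\ \text{ if }|\sigma|\ge2R,\qquad |Y_+|\le X\ve_0\ \text{ if }|\sigma|\le2R .
\]
Use $A-1=Y_-/W$ in the first region and $A-1=Q-1-Y_+/W$ in the second.
Whenever $|\sigma|\ge2R$ or $|z|=\sqrt\mu$, this gives
\[
 |A-1|\le2X^2\ve_0\le3(\ee^{18c_0\Lambda}-1)\le\ee^{54c_0\Lambda}-1=\ve .
\]
The first two claims follow, since $A_0=A(\infty)$.
The Schwarz lemma at infinity gives $|A-A_0|\le4\ve R/|\sigma|$ for $|\sigma|\ge2R$.
For $z=\sqrt\mu\,\ee^{i\omega}$ with $|\omega|\le\pi$ we have $|\sigma|\ge|\omega|/2$, and so $|A-A_0|\le2\ve\min\{1,4R/|\omega|\}$.
Parseval's identity proves the third claim.

\medskip\noindent\emph{Step 3. A small-gain estimate.}
For an integer $n$ put $\|x\|_n^2:=\int_{-\infty}^n\mu^{n-\lfloor t\rfloor}\|x(t)\|^2dt$, and identify sequences with step functions.
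We have $\|a_{k,\nu}\|^2\le\int N_{0,\nu}\cdot\int N_{k,\nu}\|v\|^2$, as well as $\sum_{k,\nu}N_{k,\nu}=1$ and $\sum_\nu\int N_{0,\nu}=1$.
Summation over $k$ and the Cauchy--Schwarz inequality in $\nu$ give
\begin{equation}\label{eq:a}
 \sum_\nu\|a_{\cdot,\nu}\|_n\le\mu^{-L/2}\|v\|_n\le\ee^{\Lambda/4}\|v\|_n .
\end{equation}
By~\eqref{eq:conv}, \eqref{eq:A} and Parseval's identity, $\|u\|_n\le\ee^{\Lambda/2}\|v\|_n$.
Also $\|v\|_n\le\lambda^{-1/2}+\ee^{-\Lambda}\|u\|_n$, and these norms are finite. Hence
\begin{equation}\label{eq:v}
 \|v\|_n\le E:=\frac{\lambda^{-1/2}}{1-\ee^{-\Lambda/2}}\le C\Theta^{3/2}\qquad\text{for all }n .
\end{equation}

\medskip\noindent\emph{Step 4. The tracking error.}
Let $k\le t<k+1$. The interpolation error formula and Lemma~\ref{Lem:spline}(a), applied to the interpolation nodes together with $t$, give
\[
 \|e(t)-\hat e_k(t)\|\le\frac{(L+1)^{r-1}}{(r-1)!}\int_{k-L}^{k+1}\|v\|\le C^rE .
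\]
Integrating $Z^{(r)}$ from $+\infty$ shows
\[
 \zeta_j:=\sup_{[j,j+1)}|Z|\le\sum_{i\ge0}\binom{i+r-1}{r-1}|A_{i+j}| .
\]
The coefficient $A_0$ occurs only for $i=j=0$. Moreover $\sum_i\binom{i+r-1}{r-1}\mu^{i/2}=(1-\sqrt\mu)^{-r}\le(2/\lambda)^r$.
Young's inequality and~\eqref{eq:A} therefore yield
\[
 \Bigl(\sum_j\mu^{-j}\zeta_j^2\Bigr)^{1/2}\le1+\ve+C(2/\lambda)^r\ve\sqrt R .
\]
With~\eqref{eq:conv}, \eqref{eq:a}, \eqref{eq:v} and $\Lambda\le r$ we obtain
\[
 \|e(t)\|\le C^r\bigl(E+\lambda^{-r}\ve\sqrt R\,E\bigr).
\]
Since $r\ge2$, we have $E\le C\Theta^r$.
Furthermore $\ve/(1-\ee^{-\Lambda/2})\le\ee^{\Lambda/4}$ and $R/\lambda\le C\min\{1,\Lambda\}\Theta\le Cr^2$, so $\ve\sqrt R\,E\le C^r$.
This proves $\|e(t)\|\le(C\Theta)^r$.

Finally, $\|u_k\|\le\mu^{-1/2}\ee^{\Lambda/2}E$. Thus $u$ and $e^{(r)}$ are bounded in terms of $r,q,\delta$. By the Landau--Kolmogorov inequality, so are the intermediate derivatives.
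Undoing the scaling~\eqref{eq:norm} completes the proof. \qed

\section{Proof of Theorem~\ref{Thm}(b)}

We only use scenarios in which $w$ acts on the first component and $G$ differs from $I$ only in its first diagonal entry.
From now on $e,u,w$ denote first components.
Fix a controller and an initial state, and suppose that
\begin{equation}\label{eq:hyp}
 \limsup_{t\to\infty}|e(t)|<\gamma\qquad\text{in every such scenario.}
\end{equation}
It suffices to deduce $\gamma\ge c^r\max\{(1-\delta)\Theta^r,(1+r/\Lambda)^r\}$.

\subsection{The case $\Lambda=r$}

Here $\Theta\le4$. Take $G=I$ and $w(t)=\cos2\pi t$.
Let $\phi\ge0$ be smooth with support in $(1,2)$ and integral one, and put $\chi(t)=\frac d{dt}\bigl(\phi(t/T)\sin2\pi t\bigr)$.
Then $\chi$ has integral zero over every hold interval. As $T\to\infty$,
\[
 \pi T(1+o(1))=\int\chi w=\int\chi e^{(r)}\le\gamma\int|\chi^{(r)}|\le\gamma(2\pi)^{r+1}T(1+o(1)).
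\]
So $\gamma\ge\frac12(2\pi)^{-r}$, as required.

\subsection{Two lemmas}

In the rest of the proof $\Lambda<r$, so $\delta=\ee^{-\Lambda}$. After multiplying $u$ by $1-\delta$, the first component reads
\[
 e^{(r)}=w+gu,\qquad |w|\le1,\qquad 1\le g\le1+b,\qquad b:=\frac{2\delta}{1-\delta}.
\]
Note that $\Lambda=\log(1+2/b)$ and $b\ge2\ee^{-\Lambda}\max\{1,1/\Lambda\}$. For $h\ge1$ put
\[
 T_h:=\frac r\Lambda\Bigl(1+\frac h{1+\Lambda}\Bigr).
\]

The first lemma shows that a recent perturbation can be hidden from the sensor by a much smaller one.

\begin{lemma}\label{Lem:hide}
Let $\ell\ge1$, and let $v$ be bounded with support in $[T-\ell,T]$.
There is $\tilde w$ with support in $[T-\ell-r,T]$ and
\[
 \|\tilde w\|_\infty\le(100\,\ell/H)^r\|v\|_\infty
\]
such that $J^r(v+\tilde w)$ vanishes, with multiplicities, at all nodes $t_i\le T$.
\end{lemma}

\begin{proof}
Put $\tilde w:=-\sum_{i:\,t_{i+r}\le T}\bigl(\int N_iv\bigr)D_i$. It has the stated support, and $\int N_i(v+\tilde w)=0$ whenever $t_{i+r}\le T$.
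The function $J^r(v+\tilde w)$ vanishes near $-\infty$. By~\eqref{eq:newton}, all its interpolants $\Pi_i$ with $t_i\le T$ therefore vanish.

To estimate $\tilde w$, let $t_{i+r}\le T$ and put $d_l:=T-t_{i+r-l}\ge\lfloor l/q\rfloor$. Then $\ell+d_l\ge l/q$.
A uniform point of the simplex is obtained by normalising independent standard exponential variables $E_0,\dots,E_r$.
By Lemma~\ref{Lem:spline}(a) and Markov's inequality,
\[
 \int_{T-\ell}^TM_i=\mathbb P\Bigl(\sum_lE_l(d_l-\ell)\le0\Bigr)
 \le\mathbb E\,\ee^{-\sum_lE_l(d_l-\ell)/(2\ell)}
 =\prod_{l=0}^r\frac{2\ell}{\ell+d_l}\le2\frac{(2\ell q)^r}{r!}\le2\Bigl(\frac{2\ee\ell}H\Bigr)^r .
\]
Almost every point lies in $r$ of the intervals $[t_i,t_{i+r}]$.
Lemma~\ref{Lem:spline}(b) thus gives $\|\tilde w\|_\infty\le2(2r+1)9^{r-1}(2\ee\ell/H)^r\|v\|_\infty$.
It remains to note that $2(2r+1)9^{r-1}\le18^r$ and $36\ee<100$.
\end{proof}

The second lemma provides a test function which sees a past perturbation but hardly sees the later reaction to it.

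\begin{lemma}\label{Lem:test}
There is an absolute constant $C_1$ with the following property. For every integer $1\le h\le r$ there is a smooth function $\chi$, which together with each derivative is $O(t^{-2})$ as $t\to+\infty$, such that $\chi_k:=\int_k^{k+1}\chi$ and $\chi$ satisfy
\begin{enumerate}[label=(\alph*)]
\item $\chi_k\ge1$ for $k\le-h$;
\item $\sum_{j\ge0}\ \max_{jh\le k<(j+1)h}|\chi_k|\le b/32$;
\item $|\chi|\le C_1^r$ on $[-3r,0]$, and $\int_{-3r}^\infty|\chi^{(r)}|\le C_1^r\,T_h^{1-r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the entire function
\[
 S(x):=\frac{\sin\sqrt x}{\sqrt x}=\int_0^1\cos(\xi\sqrt x)\,d\xi=\prod_{j\ge1}\Bigl(1-\frac x{\pi^2j^2}\Bigr).
\]
For $x>0$ it satisfies $|S|\le\min\{1,x^{-1/2}\}$ and $|S'|\le\min\{1,1/x\}$. For complex $x$,
\begin{equation}\label{eq:S}
 |S(x)|^2\le2\ee^{2|\operatorname{Im}\sqrt x|}/(1+|x|).
\end{equation}
We take $\chi=-\Psi'$, so that $\chi_k=\Psi(k)-\Psi(k+1)$.
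In each case below, $\Psi$ is on $(-\infty,0]$ a product of nonnegative decreasing affine functions, hence convex there. So $\chi_k$ is nonincreasing in $k$ for $k\le-1$.

For an integer $p\ge2$ and $\ell\ge h/9$ consider first
\begin{equation}\label{eq:Psi}
 \Psi(t)=10\,\ell\,S(x)^{2p},\qquad x=(t+h)/\ell .
\end{equation}
Since $0\le S(x)\le1-x/\pi^2$ on $[0,9]$, we have $\chi_{-h}\ge10/\pi^2$, which gives (a).
For $t\ge0$ we have $|\chi(t)|\le20p\min\{1,x^{-p}\}$. So the sum in (b) is at most
\begin{equation}\label{eq:tail}
 20p\sum_{j\ge1}\min\{1,(\ell/(jh))^p\}.
\end{equation}

\emph{Case 1: $b\ge2560$.}
Use~\eqref{eq:Psi} with $p=2$ and $\ell=bh/2560$. Then~\eqref{eq:tail} is at most $80\ell/h=b/32$.
Since $\Lambda\ge1/b$, we have $T_h\le2rhb$.

If $b<2560$, then $\Lambda\ge1/2560$, and we put $p:=\lceil2\Lambda\rceil+8$. Thus $p\le C\Lambda$ and $2^{-(p-2)}\le b/32$.

\emph{Case 2: $b<2560$ and $h\ge p$.}
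Use~\eqref{eq:Psi} with $\ell=h/9$. Then~\eqref{eq:tail} is at most $40p\,9^{-p}\le2^{-p}$, and $T_h\le Crh/p^2$.

\emph{Case 3: $b<2560$ and $h<p$.}
Here $T_h\le Cr/p$. Put $M=p-2$, $\ell=M/9$ and
\[
 \Psi(t)=S(x)^{2p}\prod_{i=1}^M\Bigl(1-\frac{t+1}i\Bigr),\qquad x=(t+1)/\ell .
\]
Then $\Psi(-1)=1$ and $\Psi(0)=\dots=\Psi(M-1)=0$, which gives (a). For integers $k\ge M$,
\[
 |\Psi(k)|\le\binom kM\Bigl(\frac M{9k}\Bigr)^{M+2}\le3^{-M}\frac{M^2}{81k^2}.
\]
Hence $\sum_{k\ge0}|\chi_k|\le2^{-M}$, which gives (b).
For complex $t$, the finite product in $\Psi$ is bounded by $\ee^M(1+|x|)^M$.

\emph{Proof of (c).}
In all three cases $2\le p\le7r$, $\ell\ge p/18$ and $T_h\le Cr\ell/p^2$. By~\eqref{eq:S},
\[
 |\Psi(t)|\le C^p\ell\,\ee^{2p|\operatorname{Im}\sqrt x|}(1+|x|)^{-2}\qquad(t\in\mathbb C).
\]
Put $n:=r^2\ell/p^2$. Then $r\le Cn$, $\ell\le Cn$ and $T_h\le Cn/r$.
On the disc of radius $n$ about a real point $t\ge-3r$ we have
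\[
 |\operatorname{Im}\sqrt x|^2\le\operatorname{dist}(x,[0,\infty))\le(3r+n)/\ell\le Cr^2/p^2 .
\]
So $|\Psi|\le C^rn$ on this disc. If $t\ge2n$, then $|x|\ge t/(2\ell)$ on the disc, and $|\Psi|\le C^rn(n/t)^2$ there.
Cauchy's estimates now give the decay of all derivatives, the bound $|\chi|\le C^r$, and
\[
 \int_{-3r}^\infty|\Psi^{(r+1)}|\le C^r(r+1)!\,n^{1-r}\le C^r\,T_h^{1-r}. \qedhere
\]
\end{proof}

\subsection{The case $\Lambda<r$}

\noindent\emph{Step 1. The largest input that can be provoked.}
There are an integer $k_0\ge0$ and a scenario on $[0,k_0)$ all of whose continuations satisfy $|e(t)|\le\gamma$ for $t\ge k_0$.
Otherwise we could extend a scenario repeatedly so that $|e|>\gamma$ at arbitrarily late times, contrary to~\eqref{eq:hyp}.
From now on we consider only these continuations.

For $0<\alpha\le1$ and integers $1\le h\le r$ let
\[
 U_h(\alpha):=\sup\sum_{k=n}^{n+h-1}|u_k| ,
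\]
where the supremum is over all $n\ge k_0+r$ and all continuations with $|w|\le\alpha$ on $[k_0,\infty)$.
Comparing the gains $1$ and $1+b$ on $[k,k+1)$ shows $b|u_k|/r!\le2\gamma$, so $U_h(\alpha)$ is finite.
The continuation $w=\alpha$, $g=1$ shows $U_1(\alpha)\ge\alpha$, since otherwise $e$ would be unbounded.
Clearly $U_1\le U_h\le hU_1$, and $U_h$ is nondecreasing in $\alpha$.

\medskip\noindent\emph{Step 2. Turning this input into a disturbance.}
Let $\beta\ge0$ with $\alpha+\beta\le1$ and $U_h(\alpha+\beta)\le2U_h(\alpha)$. Put $\vartheta:=(200h/H)^r$, and suppose that either $h=1$ or
\begin{equation}\label{eq:cond}
 \vartheta\,b\,U_1(\alpha)\le\beta,\qquad 48\,r\,C_1^r\vartheta\le1 .
\end{equation}
We claim
\begin{equation}\label{eq:key}
 \gamma\ \ge\ \tfrac18C_1^{-r}\,b\,U_1(\alpha)\,T_h^{r-1}.
\end{equation}
In the definition of $U:=U_h(\alpha)$, choose a continuation $(w,g)$ and a window for which the sum is at least $U/2$. Let $u$ be the resulting input.
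Shift time by an integer so that the window is $\mathcal I=[-2h+1,-h+1)$.

We define two further continuations $(w_\pm,g_\pm)$.
On $\mathcal I$, let $(g_+,g_-)=(1+b,1)$ where $u\ge0$, and $(g_+,g_-)=(1,1+b)$ where $u<0$.
At all other negative times let $g_\pm=g$.
The functions $v_\pm:=(g_\pm-g)u\mathbf 1_{\mathcal I}$ are bounded by $bU_1(\alpha)$.
If $h=1$, they vanish before time $-1$, and we put $\tilde w_\pm=0$.
If $h\ge2$, let $\tilde w_\pm$ be given by Lemma~\ref{Lem:hide} for $v_\pm$ with $T=-1$ and $\ell=2h-2$.
Then $|\tilde w_\pm|\le\vartheta bU_1(\alpha)\le\beta$. The support of $\tilde w_\pm$ lies in $[-3r,0]$ and after the fixed initial piece of the scenario.
Put $w_\pm=w+\tilde w_\pm$ for $t<0$, and $w_\pm=0$, $g_\pm=1$ for $t\ge0$.

If the input $u$ is applied, both new scenarios produce the same measurements up to time $-1$ as $(w,g)$, in all components.
By induction over the hold intervals, their closed-loop inputs $u_\pm$ therefore agree with $u$ for $t<0$.
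The difference $z=e_+-e_-$ of the errors vanishes before time $-3r$, is bounded by $2\gamma$, and satisfies
\[
 z^{(r)}=b|u|\mathbf 1_{\mathcal I}+(\tilde w_+-\tilde w_-)+(u_+-u_-)\mathbf 1_{[0,\infty)} .
\]
Multiply by the function $\chi$ of Lemma~\ref{Lem:test} and integrate over $[-3r,\infty)$.
The first term contributes at least $bU/2$, by (a).
The second is zero if $h=1$. Otherwise its contribution has modulus at most $6rC_1^r\vartheta bU\le bU/8$, by (c) and~\eqref{eq:cond}.
On each window $[jh,(j+1)h)$, $j\ge0$, each of $u_\pm$ has absolute sum at most $U_h(\alpha+\beta)\le2U$.
By (b), the third term thus contributes at most $bU/8$ in modulus.
Since $z$ and $z^{(r)}$ are bounded, so are the intermediate derivatives, and integration by parts produces no boundary terms. Hence
\[
 \frac{bU}4\le\int\chi z^{(r)}=(-1)^r\int\chi^{(r)}z\le2\gamma\,C_1^rT_h^{1-r},
\]
which proves~\eqref{eq:key}.

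\medskip\noindent\emph{Step 3. The bound without hiding.}
Take $h=1$, $\alpha=1$ and $\beta=0$ in Step~2. Then
\begin{equation}\label{eq:h1}
 \gamma\ge c^r\,b\,U_1(1)\,T_1^{r-1}.
\end{equation}
Since $U_1(1)\ge1$, $b\ge2\ee^{-r}/\Lambda$ and $T_1\ge r/\Lambda>1$, this gives $\gamma\ge c^r(1+r/\Lambda)^r$.

\medskip\noindent\emph{Step 4. Balancing input size and hiding time.}
We show
\begin{equation}\label{eq:final}
 \gamma\ge c^r\,T_H^{r-1}.
\end{equation}
Note that $T_h\ge(h/H)T_H$ for $1\le h\le H$.
If $bU_1(1)\ge r^r$, then~\eqref{eq:final} follows from~\eqref{eq:h1}.
Otherwise, for every $h\le r$,
\[
 U_h(1)/U_h(1/2)\le2rU_1(1)\le r^{r+1}\ee^r\le2^{2r^2}.
\]
So the product $\prod_{h=1}^rU_h(\alpha)$ grows at most by the factor $2^{2r^3}$ on $[1/2,1]$.
Divide this interval into $2r^3$ pieces of length $\beta:=1/(4r^3)$. On one piece $[\alpha,\alpha+\beta]$ the product at most doubles.
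Each factor is nondecreasing, so $U_h(\alpha+\beta)\le2U_h(\alpha)$ for all $h\le r$ simultaneously.

Put $V:=bU_1(\alpha)\ge\ee^{-r}$ and
\[
 h:=\max\Bigl\{1,\ \bigl\lfloor c_1H\min\{1,V^{-1/r}\}\bigr\rfloor\Bigr\},
\]
where $c_1\in(0,1)$ is an absolute constant so small that $(200c_1)^r\le\min\{1/(4r^3),\,1/(48rC_1^r)\}$ for all $r\ge2$.
If $h\ge2$, then $\vartheta\le(200c_1)^r\min\{1,1/V\}$, so~\eqref{eq:cond} holds.
In either case Step~2 applies, and $\frac12c_1H\min\{1,V^{-1/r}\}\le h\le H$. Therefore
\[
 \gamma\ge c^r\,V\min\{1,V^{-(r-1)/r}\}\,T_H^{r-1}\ge c^r\min\{V,1\}\,T_H^{r-1}.
\]
Since $V\ge\ee^{-r}$, this proves~\eqref{eq:final}.

Finally, $\Theta\le2T_H$ because $\Lambda<r$, and $\Theta\le4r^2/\Lambda\le4r^2/(1-\delta)$.
So~\eqref{eq:final} implies $\gamma\ge c^r(1-\delta)\Theta^r$. Together with Step~3 this completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{BIR} T.~Berger, A.~Ilchmann, E.~P. Ryan. Funnel control -- a survey. \emph{Annu. Rev. Control} 60 (2025), 101024.

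\bibitem{dB} C.~de Boor. On local linear functionals which vanish at all B-splines but one. In \emph{Theory of Approximation with Applications}, Academic Press, 1976, 120--145.

\bibitem{BEK} P.~Borwein, T.~Erd\'elyi, G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.} 79 (1999), 22--46.

\bibitem{CS} H.~B. Curry, I.~J. Schoenberg. On P\'olya frequency functions IV: the fundamental spline functions and their limits. \emph{J. Analyse Math.} 17 (1966), 71--107.

\bibitem{DO} M.~A. Dahleh, Y.~Ohta. A necessary and sufficient condition for robust BIBO stability. \emph{Systems Control Lett.} 11 (1988), 271--275.

\bibitem{IS} A.~Ilchmann, C.~J. Sangwin. Output feedback stabilisation of minimum phase systems by delays. \emph{Systems Control Lett.} 52 (2004), 233--245.

\bibitem{KLS} J.~Kahn, N.~Linial, A.~Samorodnitsky. Inclusion-exclusion: exact and approximate. \emph{Combinatorica} 16 (1996), 465--477.

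\bibitem{L} L.~Lanza. On derivative-free sample-and-hold control with prescribed performance. \emph{IFAC-PapersOnLine} 58(17) (2024), 121--126. arXiv:2402.05688.

\bibitem{Letal} L.~Lanza, D.~Dennst\"adt, K.~Worthmann, P.~Schmitz, G.~D. \c{S}en, S.~Trenn, M.~Schaller. Sampled-data funnel control and its use for safe continual learning. \emph{Systems Control Lett.} 192 (2024), 105892.

\bibitem{Lev93} A.~Levant. Sliding order and sliding accuracy in sliding mode control. \emph{Int. J. Control} 58 (1993), 1247--1263.

\bibitem{Lev07} A.~Levant. Finite differences in homogeneous discontinuous control. \emph{IEEE Trans. Automat. Control} 52 (2007), 1208--1217.

\bibitem{LF} Z.~Lin, H.~Fang. On asymptotic stabilizability of linear systems with delayed input. \emph{IEEE Trans. Automat. Control} 52 (2007), 998--1013.

\bibitem{PJ} C.~K. Paul, P.~Jagtap. Velocity-free funnel control of Euler--Lagrange systems: an artificial-delay approach. arXiv:2611.16707, 2026.

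\bibitem{SB} J.~Schaa, T.~Berger. Funnel control with input filter for nonlinear systems with arbitrary relative degree. arXiv:2605.19777, 2026.

\bibitem{Sch} L.~L. Schumaker. \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge University Press, 2007.

\bibitem{Zapf} M.~Zapf, B.~Andritsch, L.~Fridman, M.~Horn. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863, 2026.

\end{thebibliography}
\end{document}
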